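# Exact Learning Dynamics of In-Context Regression in Attention Networks of Any Depth, at Small Initialization and Long Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers acquire in-context learning (ICL) in abrupt stages. Mainali and Teixeira described these stages for one linear head aligned with the data, and hypothesized that the picture survives in deep non-linear models. We determine the training trajectory on their task family: Gaussian inputs in dimension $d$, with task matrices that commute with the input covariance. The network is attention-only, softmax or linear, with any depth $L$, any number $H$ of heads per layer and any head dimension $r$. All query, key, value and output matrices follow population gradient flow from independent Gaussian weights. We take the context length to infinity first and the initialization scale to zero second.

We prove three things in this limit.

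1. Training almost surely converges to an explicit race, in which one head at a time acquires one eigenmode.
2. Each acquired mode leaves a vanishingly small remnant that can block a second dimension of its head. Zero loss is representable when $LHr\ge d$, yet the race stalls with positive probability when $LH\lceil r/2\rceil<d$. It finishes almost surely when $LH\ge d$ or $r\ge 2d$.
3. Before each drop in the loss, a marginalized effective rank collapses to one, and the reciprocal of one singular value extrapolates linearly to the time of the drop.

## 1 Introduction

In-context abilities often appear suddenly after long plateaus (Olsson et al., 2022). Mainali and Teixeira (2025) proposed a solvable model of this behavior. A single linear head learns vector-valued regression one covariance eigenmode at a time, and a mode of variance $s$ takes time proportional to $s^{-2}$. Their solution merges queries with keys and values with outputs, sets two weight blocks to zero, and assumes that the other blocks are diagonal in the eigenbasis. They then observed similar stages, dips in effective rank and early stabilization of subspaces in non-linear networks of up to four layers. Whether theory predicts these effects in such networks was left as a hypothesis.

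We answer this question for their tasks, at long context and small initialization. We allow any depth and width, keep the four matrices of each head separate, and assume nothing about alignment or about the trajectory. The stages, the factor $s^{-2}$ and the rank dips all survive. Their mechanism is a competition between heads, so the order of the modes is random. Ordering by variance returns when there are many heads.

The solution also exposes an obstruction. When a head learns a mode, part of its value and key weights stays at the initialization scale. This remnant has no effect on the limiting prediction, but it damps later learning in the same head. For a single head, dimension $r=d$ represents the solution. Nevertheless, the limit process stalls with positive probability for every $r\le 2d-2$, and finishes almost surely for every $r\ge2d$.

### 1.1 Related Work

Zhang, Frei and Bartlett (2024) proved convergence for one linear head from a structured initialization. Chen et al. (2024) proved that softmax heads divide tasks among themselves. They treat one layer, a decomposable initialization and at least as many heads as tasks. Unlike us, they allow the context length to be proportional to $d$. Zhang et al. (2025) derived staircase dynamics for one linear layer with separate keys and queries, using an ansatz for each stage.

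Boix-Adserà et al. (2023) obtained gradual rank increase at any depth, for diagonal weights and under assumptions on the trajectory. Their stages are driven by linear instabilities. The saddles met here have none: they are escaped at fourth order.

The alternation between a slow race and a fast fit is the idea behind the Alternating Gradient Flows of Kunin et al. (2025), who proved the limit for diagonal linear networks. Zhang, Saxe and Latham (2025) identified the role of invariant low-rank manifolds and argued heuristically that trajectories follow them. Full saddle-to-saddle limits are known for diagonal linear networks (Pesme and Flammarion, 2023; Zhao et al., 2026) and for shallow ReLU networks on orthogonal data (Town et al., 2026). Kumar and Haupt (2024) analyzed the first escape in deep homogeneous networks. In Alternating Gradient Flows, dormant units evolve independently. Here the remnants couple them at leading order, and this coupling causes the loss of capacity.

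Softmax attention acts linearly on Gaussian token distributions (Castin et al., 2025). Boursier and Boyer (2025) used this to transfer one-layer training dynamics to long prompts. Our Proposition 1 is a qualitative multilayer version of their result. We also use balancedness laws (Du, Hu and Lee, 2018) and the idea of excluding degenerate limits through conserved quantities (Chitour, Liao and Couillet, 2018).

## 2 Model Setup

### 2.1 Architecture

Tokens lie in $\mathbb R^{2d}$. Head $h$ has weights $O_h,V_h,K_h,Q_h\in\mathbb R^{r\times 2d}$, and $\theta$ collects all weights. Given the current context tokens $z_1,\dots,z_N$, a layer updates every token by

$$z\mapsto z+\sum_{h\text{ in the layer}}O_h^\top V_h\,\frac{\sum_j z_j\,e^{\langle K_hz_j,Q_hz\rangle}}{\sum_j e^{\langle K_hz_j,Q_hz\rangle}} .$$

Linear attention replaces the fraction by $\frac1N\sum_jz_j\langle K_hz_j,Q_hz\rangle$. The network depends only on the products $W^P_h=O_h^\top V_h$ and $W^Q_h=K_h^\top Q_h$.

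A *head rotation* multiplies each pair $(O_h,V_h)$ and each pair $(K_h,Q_h)$ on the left by an orthogonal matrix. Head rotations commute with gradient flow.

### 2.2 Tasks and Embedding

Inputs are $x\sim\mathcal N(0,USU^\top)$ with $S=\mathrm{diag}(s_1,\dots,s_d)\succ0$. Each prompt has a fresh task $y=U\Lambda U^\top x$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ has independent standard normal entries. The context tokens are $(x_j,y_j)$ and the query token is $(x_q,0)$. The prediction $\hat y$ is the second half of the final query token.

Our initialization is rotation invariant, so we take $U=I$. We write $\mathsf x_\beta,\mathsf y_\beta\in\mathbb R^{2d}$ for the input and label basis vectors of mode $\beta$.

### 2.3 Training Procedure

The loss is $\mathcal L_N=\frac12\mathbb E|\hat y-\Lambda x_q|^2$. To describe its limit, let $\Gamma_0$ be the covariance of a context token given $\Lambda$, and set

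$$T_\ell=I+\sum_{h\text{ in layer }\ell}W_h^P\,\Gamma_{\ell-1}W_h^Q,\qquad \Gamma_\ell=T_\ell\Gamma_{\ell-1}T_\ell^\top .$$

Let $F(\theta)$ be the lower left $d\times d$ block of $T_L\cdots T_1$. Define

$$\mathcal L(\theta)=\tfrac12\|F(\theta)-\Lambda\|^2,\qquad \|F\|^2=\mathbb E\,\mathrm{tr}(FSF^\top).$$

**Proposition 1.** *For softmax or linear attention, $\mathcal L_N\to\mathcal L$ and $\nabla\mathcal L_N\to\nabla\mathcal L$ uniformly on compact sets.*

We study

$$\dot\theta_\varepsilon=-\nabla\mathcal L(\theta_\varepsilon),\qquad \theta_\varepsilon(0)=\varepsilon\theta_0,$$

where $\theta_0$ has independent standard normal entries. Solutions exist for all time because $\mathcal L\ge0$.

By Proposition 1 and Grönwall's inequality, there is $N_0(\varepsilon)\to\infty$ with the following property. For $N\ge N_0(\varepsilon)$, the flows of $\mathcal L_N$ and $\mathcal L$ from any common point of the unit ball stay within $\varepsilon^3$ of each other until time $\varepsilon^{-3}$. **Theorems 1 and 4 below therefore also hold for finite-context softmax and linear attention with $N\ge N_0(\varepsilon)$.**

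## 3 Theory

**Units and circuits.** The *unit* of head $h$ for mode $\beta$ consists of six columns:

$$\xi_{h\beta}=(o_{h\beta},V_{h\beta},K_{h\beta},q_{h\beta})=\big(O_h\mathsf y_\beta,\ V_h[\mathsf y_\beta\ \mathsf x_\beta],\ K_h[\mathsf x_\beta\ \mathsf y_\beta],\ Q_h\mathsf x_\beta\big).$$

With this ordering,

$$V_h\Gamma_0K_h^\top=\sum_\beta s_\beta V_{h\beta}\Omega_\beta K_{h\beta}^\top,\qquad \Omega_\beta=\begin{pmatrix}\lambda_\beta&\lambda_\beta^2\\1&\lambda_\beta\end{pmatrix}.$$

The *signal* of a unit is $\phi(o,V,K,q)=o^\top VK^\top q$. A *circuit* is a unit of the form

$$\rho\,(e,\ en^\top,\ fn'^\top,\ f),$$

where $\rho>0$, and $e,f\in\mathbb R^r$ and $n,n'\in\mathbb R^2$ have norm one. It is *aligned* if $n=n'$.

A *configuration* is a parameter vector made of circuits for distinct modes, with all other weights zero. Within each head, the vectors $e_\alpha$ must be orthonormal, and so must the $f_\alpha$. Head $h$ *owns* the set $A_h$ of modes of its circuits, and $A=\bigcup_hA_h$. At a configuration, $F$ is diagonal, with $F_{\alpha\alpha}=s_\alpha\rho_\alpha^4\,n_\alpha^\top\Omega_\alpha n'_\alpha$ for $\alpha\in A$ and zero otherwise.

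A circuit is *exact* if $s_\alpha\rho^4=1$ and $n=n'$ lies on a coordinate axis. Then $F_{\alpha\alpha}=\lambda_\alpha$. There are two types:

- A *direct* circuit, $n=\pm(1,0)$, has keys that read inputs and values that read labels.
- A *transposed* circuit, $n=\pm(0,1)$, has keys that read labels and values that read inputs. It uses the blocks that Mainali and Teixeira set to zero.

Each head can hold $r$ exact circuits, so $\min\mathcal L=0$ whenever $LHr\ge d$.

**Small weights and remnants.** Fix a configuration $\theta^*$ of exact circuits. A parameter vector is *free* if, for all $h$ and $\alpha\in A_h$, the columns of $O_h,V_h$ are orthogonal to $e_\alpha$ and those of $K_h,Q_h$ are orthogonal to $f_\alpha$. Let $\mathcal X$ be the space of free vectors that also satisfy

$$o_{h\alpha}=q_{h\alpha}=V_{h\alpha}n_\alpha=K_{h\alpha}n_\alpha=0\qquad(\alpha\in A_h).$$

Let $\pi$ be the orthogonal projection onto $\mathcal X$. For $\eta\in\mathcal X$, all that is left of an owned unit is its pair of *remnants*

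$$g_\alpha=V_{h\alpha}n_\alpha^\perp,\qquad g'_\alpha=K_{h\alpha}n_\alpha^\perp ,$$

where $n^\perp$ is $n$ turned by $\pi/2$.

Put $\mu_\alpha=n_\alpha^{\perp\top}\Omega_\alpha n_\alpha$ and $\mu'_\alpha=n_\alpha^\top\Omega_\alpha n_\alpha^\perp$. Each equals $\pm1$ or $\pm\lambda_\alpha^2$. The symbol $\prec$ means "lies in an earlier layer than". For a mode it refers to the owner, and it is false if the mode is unowned. For $\alpha\in A_h$ and $\beta\notin A_h$, define

$$\begin{aligned}
G^P_{\beta\alpha}&=\sqrt{s_\alpha}\;g_\alpha\cdot O_h\big(\mu_\alpha\mathsf y_\beta+1_{\alpha\prec\beta}\,(\mu_\alpha-\mathbb E\mu_\alpha)\lambda_\beta\mathsf x_\beta\big),\\
G^Q_{\alpha\beta}&=\sqrt{s_\alpha}\;g'_\alpha\cdot Q_h\big(\mu'_\alpha\mathsf x_\beta+1_{\beta\prec\alpha}\,(\mu'_\alpha-\mathbb E\mu'_\alpha)\lambda_\beta\mathsf y_\beta\big).
\end{aligned}$$

All other entries are zero, and $G=G^P+G^Q$. The potential for the small weights is the homogeneous quartic

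$$\Phi(\eta)=\tfrac12\|G(\eta)\|^2-\sum_{\beta\notin A}\sum_h s_\beta^2\,\phi(\xi_{h\beta}).\tag{1}$$

The second term rewards progress on unlearned modes. The first penalizes leakage through the remnants.

**The race.** Start with $\theta^*=0$ and $\eta=\theta_0$, and repeat the following steps.

1. Run $d\eta/d\tau=-\nabla\Phi(\eta)$ in $\mathcal X$. If the solution exists forever, there are no more jumps.
2. Otherwise one unit $(h,\alpha)$ blows up. Write $\eta=c+\zeta$, where $c$ is the nearest aligned circuit of that unit in $\mathcal X$. The directions $(e,f,n)$ of $c$ and the remainder $\zeta$ converge. Take their limits.
3. Add to $\theta^*$ the exact circuit at $(h,\alpha)$ with directions $e,f,\hat n$, where $\hat n$ is the signed coordinate vector nearest to $n$.
4. In head $h$ of $\zeta$, remove the $e$-components of $O_h,V_h$ and the $f$-components of $K_h,Q_h$. Then replace the winning unit by $(0,\,V_{h\alpha}n^\perp\hat n^{\perp\top},\,K_{h\alpha}n^\perp\hat n^{\perp\top},\,0)$. The result is the new $\eta$.

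**Theorem 1 (limit dynamics).** *Fix any $L,H,r,d$ and $S$. For almost every $\theta_0$ the race is well defined. Let $0=\tau_0<\tau_1<\dots<\tau_k$, with $k\le d$, be its starting and jump times, and put $\tau_{k+1}=\infty$. Let $\theta^{(j)}$ be its configuration after $j$ jumps. For each $j$ there are head rotations $R_\varepsilon\to I$ such that, uniformly on compact subsets of $(\tau_j,\tau_{j+1})$,*

$$R_\varepsilon\theta_\varepsilon(\tau/\varepsilon^2)=\theta^{(j)}+O(\varepsilon),\qquad \varepsilon^{-1}\pi R_\varepsilon\theta_\varepsilon(\tau/\varepsilon^2)\to\eta(\tau).$$

*In particular, the loss converges to the staircase $\frac12\sum_{\beta\notin A(\tau)}s_\beta$.*

Spectral alignment is thus a consequence of training, at every depth.

For $r=1$ a head is full after one win, so the race is a greedy matching of heads to modes. Unit $(h,\beta)$ has the clock $T_{h\beta}/s_\beta^2$, where the $T_{h\beta}$ are independent copies of the blow-up time of $\dot\xi=\nabla\phi(\xi)$. The earliest clock among the remaining heads and modes wins.

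**How many modes are learned.** A learned mode occupies one dimension of its head. By (1), its remnant also damps later output vectors along $g_\alpha$, and later query vectors along $g'_\alpha$. Once the remnants span the remaining space, a half-empty head can stop learning.

**Theorem 2 (capacity).**

*(a) If $LH\ge d$ or $r\ge2d$, the race almost surely learns all $d$ modes. Moreover, for almost every $\theta_0$ and all sufficiently small $\varepsilon$, the flow $\theta_\varepsilon(t)$ converges to a zero of $\mathcal L$ as $t\to\infty$.*

*(b) If $LH\lceil r/2\rceil<d$, there is a nonempty open set of $\theta_0$ on which the race learns exactly $LH\lceil r/2\rceil$ modes. The loss $\mathcal L$ also has local minima at which only this many modes are learned.*

*(c) If the race makes no further jump, $\eta$ converges. If a mode is unlearned and some head owns fewer than $r/2$ modes, the limit is unstable: the flow of $\Phi$ blows up from points arbitrarily close to it.*

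So the race can reach a stable dead end exactly when $LH\lceil r/2\rceil<d$. For $r\le2$, it finishes almost surely if and only if $LH\ge d$. For one head, the threshold for almost sure success is $r=2d-1$ or $r=2d$.

**Timescales and order.** Let $\tau(\beta)$ be the time at which the race learns mode $\beta$.

**Theorem 3.** *Assume $LH\ge d$.*

*(a) Every ordering of the modes has positive probability.*

*(b) As $LH\to\infty$ with $d,r,S$ fixed, $s_\beta^2\,\tau(\beta)\log(LH)\to1$ in probability.*

*(c) The types of the successive circuits are independent fair coin flips. All are direct with probability $2^{-d}$.*

With many heads, mode $\beta$ therefore emerges at training time about $1/(\varepsilon^2s_\beta^2\log LH)$. Depth and head count enter this expression only through their product.

## 4 Applications to Spectral Probes of Training

The effective rank of a matrix is the exponential of the entropy of its normalized singular values. Mainali and Teixeira *marginalize* it by dropping the singular values of modes that have already converged. This operation isolates the race.

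**Theorem 4.** *Consider a plateau of Theorem 1 on which head $h$ owns $k$ modes. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W_h^P$ at time $\tau/\varepsilon^2$. As $\varepsilon\to0$, the first $k$ converge to the numbers $s_\alpha^{-1/2}$, $\alpha\in A_h$. The others satisfy $\varepsilon^{-2}\sigma_{k+i}\to\hat\sigma_i(\tau)$, where $\hat\sigma_i(\tau)$ are the singular values of $W_h^P(\eta(\tau))$.*

*Suppose the plateau ends at $\tau_*$ with head $h$ winning mode $\alpha$. Then, as $\tau\uparrow\tau_*$,*

$$\frac1{\hat\sigma_1(\tau)}=(2+o(1))\,s_\alpha^2\,(\tau_*-\tau),\tag{2}$$

*and the corresponding left singular vector tends to $\pm\mathsf y_\alpha$. All other $\hat\sigma_i$, in all heads, stay bounded. The same holds for $W_h^Q$, with right singular vector $\pm\mathsf x_\alpha$.*

**Rank dips.** The marginalized effective rank of the winning head tends to one. For any fixed tolerance, it is that close to one during a positive fraction of the plateau, while the loss is still flat.

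**Forecasting.** In training time, (2) reads $1/\sigma_{k+1}\approx2s_\alpha^2(t_*-t)$. Near the end of a plateau, the weights thus reveal when the loss will drop, which head will cause the drop, and its size $s_\alpha/2$.

**Subspaces.** The output and query directions settle before the drop, an instance of the silent alignment of Atanasov, Bordelon and Pehlevan (2022). The value and key directions turn from $n$ to $\hat n$ only during the drop.

## 5 Discussion

On commuting regression tasks, staged learning needs neither a single layer nor an aligned initialization. It follows from a race between heads, and weights of vanishing size decide which modes that race can reach.

Several limits of the result should be stated.

- The dimension is fixed, and we give no rate for $N_0(\varepsilon)$.
- The network has no feedforward or normalization layers.
- One head can solve one mode, so the learned circuits do not compose across layers.
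- The stall in Theorem 2(b) is proved for times $C/\varepsilon^2$ with $C$ arbitrary. We do not prove that those trajectories stay trapped forever at fixed $\varepsilon$.
- When $LH<d\le LH\lceil r/2\rceil$ and $r<2d$, we prove only that every dead end is unstable. We conjecture that dead ends then have probability zero.

## References

- Absil, Kurdyka (2006). On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55.
- Atanasov, Bordelon, Pehlevan (2022). Neural networks as kernel learners: the silent alignment effect. *ICLR*.
- Bah, Rauhut, Terstiege, Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference* 11.
- Boix-Adserà, Littwin, Abbe, Bengio, Susskind (2023). Transformers learn through gradual rank increase. arXiv:2306.07042.
- Boursier, Boyer (2025). Softmax as linear attention in the large-prompt regime. arXiv:2512.11784.
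- Castin, Ablin, Carrillo, Peyré (2025). A unified perspective on the dynamics of deep transformers. arXiv:2501.18322.
- Chen, Sheen, Wang, Yang (2024). Training dynamics of multi-head softmax attention for in-context learning. arXiv:2402.19442.
- Chitour, Liao, Couillet (2018). A geometric approach of gradient descent algorithms in linear neural networks. arXiv:1811.03568.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Falconer (1983). Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.* 27.
- Fenichel (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31.
- Kumar, Haupt (2024). Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121.
- Kunin et al. (2025). Alternating gradient flows. arXiv:2506.06489.
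- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Mainali, Teixeira (2025). Exact learning dynamics of in-context learning in linear transformers and its application. arXiv:2504.12916.
- Olsson et al. (2022). In-context learning and induction heads. *Transformer Circuits Thread*.
- Pesme, Flammarion (2023). Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*.
- Town, Boursier, Lewis, Englert, Lazić (2026). Mildly overparameterized ReLU networks on orthogonal data. arXiv:2605.27097.
- R. Zhang, Frei, Bartlett (2024). Trained transformers learn linear models in-context. *JMLR* 25.
- Y. Zhang, Saxe, Latham (2025). Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607.
- Y. Zhang, Singh, Latham, Saxe (2025). Training dynamics of in-context learning in linear attention. *ICML*.
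- Zhao, Wang, Yang, Bai, Zhang (2026). Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332.

## Appendix A: Proofs

We use three standard facts.

**(F1)** A bounded trajectory of an analytic gradient flow converges. A trajectory that starts close enough to a local minimum stays near it and converges to a point of the same value (Łojasiewicz, 1984; Absil and Kurdyka, 2006).

**(F2)** For a smooth gradient flow on a manifold, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set (Bah et al., 2022).

**(F3)** Suppose a smooth vector field vanishes on a manifold $\mathcal M$, and all transverse eigenvalues of its linearization have negative real part. Then nearby trajectories converge exponentially to points of $\mathcal M$, and the limit is a $C^1$ function of the initial point (Fenichel, 1979; Falconer, 1983).

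The matrix $F$ is polynomial in $(\theta,\lambda)$, so its Taylor expansions can be differentiated and averaged. Constants may depend on the architecture, $S$ and $\theta_0$.

### A.1 The Long-Context Limit

We prove Proposition 1. For linear attention, the output is polynomial in the empirical covariance, and the claim follows from the law of large numbers. Consider softmax, with $\theta$ in a compact set.

Choose $b_0=C(1+|\lambda|)\ge1$ so that $Y=\frac1N\sum_je^{|z_j|^2/b_0^2}$, computed on the input tokens, has conditional mean at most 2. Put $b=b_0\max(1,\log_2Y)^{1/2}$. By Jensen's inequality,

$$\tfrac1N\textstyle\sum_je^{|z_j|^2/b^2}\le2.\tag{A1}$$

Every moment of $b$ is bounded uniformly in $N$, and $\sup_Nb<\infty$ almost surely.

Let $w_j\propto e^{a_j}$ be probability weights with $|a_j|\le R(1+|z_j|)$. Then $\frac1N\sum_je^{a_j}\ge e^{-R(1+b)}$, so

$$\textstyle\sum_jw_je^{|z_j|^2/2b^2}\le2e^{R(2+b)+R^2b^2/2}.$$

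Hence $(\sum_jw_j|z_j|^p)^{1/p}\le C_pb(1+Rb)$ for every $p\ge1$.

Let $f_N^\ell(z)$ be the value after layer $\ell$ of a token with input $z$. The last bound gives, by induction, $|f_N^\ell(z)|\le\mathrm{poly}(b)(1+|z|)$. A derivative of a softmax average is a polynomial in softmax averages of values, logits and their derivatives. So the first two $\theta$-derivatives of $f^\ell_N(z)$ are bounded by polynomials in $b$ and $|z|$. Thus $\mathcal L_N$ is locally bounded in $C^2$, uniformly in $N$.

Almost surely, $f_N^\ell\to T_\ell\cdots T_1$ locally uniformly. This also follows by induction. The empirical law of the tokens converges weakly, (A1) gives uniform integrability of the numerator and denominator, and

$$\mathbb E[ze^{v\cdot z}]/\mathbb E e^{v\cdot z}=\Gamma v\qquad\text{for }z\sim\mathcal N(0,\Gamma).$$

The moment bounds now give $\mathcal L_N\to\mathcal L$ pointwise. The Arzelà–Ascoli theorem upgrades this to local $C^1$ convergence. ∎

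### A.2 The Loss near a Configuration

Put $C_h=V_h\Gamma_{\ell-1}K_h^\top$ for $h$ in layer $\ell$. Expanding the product of the layers gives

$$F_{\beta\alpha}=\sum_{h_p\prec\dots\prec h_1}o_{h_1\beta}^\top C_{h_1}(Q_{h_1}O_{h_2}^\top)C_{h_2}\cdots C_{h_p}q_{h_p\alpha}.\tag{A2}$$

At any configuration, the first variation with respect to the merged matrices is

$$\delta F_{\beta\alpha}=\sum_h(\mathsf y_\beta+1_{h\prec\beta}F_{\beta\beta}\mathsf x_\beta)^\top\big(\delta W_h^P\Gamma_0W_h^Q+W_h^P\Gamma_0\,\delta W_h^Q\big)(\mathsf x_\alpha+1_{\alpha\prec h}F_{\alpha\alpha}\mathsf y_\alpha).\tag{A3}$$

Indeed, $T_\ell=I+\sum F_{\beta\beta}\mathsf y_\beta\mathsf x_\beta^\top$, summed over the modes owned in layer $\ell$, and every $\Gamma_\ell$ is block diagonal across modes. To first order, varying head $h$ changes its layer and all later covariances only in entries with a row or column in the modes $A_h$. Another head $h'$ reads only the $A_{h'}\times A_{h'}$ block, so later layers do not change.

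In (A3), the $\delta W^P_h$ term vanishes unless $\alpha\in A_h$. The $\delta W^Q_h$ term vanishes unless $\beta\in A_h$.

Now let $\theta^*$ be an exact configuration. Write

$$F(\theta^*+\Delta)=F^*+J\Delta+B(\Delta)+O(|\Delta|^3),$$

with $B$ quadratic. With $\Psi=\sum_{\beta\notin A}s_\beta\mathbb E[\lambda_\beta F_{\beta\beta}]$, we have

$$\mathcal L=\mathcal L(\theta^*)+\tfrac12\|F-F^*\|^2-\Psi.\tag{A4}$$

**Lemma A1.** *$\Psi(\theta^*+\Delta)=\Psi_4(\Delta)+O(|\Delta|^5)$, where $\Psi_4=\sum_{\beta\notin A}\sum_hs_\beta^2\phi(\xi_{h\beta})$.*

*Proof.* For $Y\in\{V,K,Q\}$ and $h$ in layer $\ell$, put $\tilde Y_h=Y_hT_{\ell-1}\cdots T_1$. Then

$$\tilde Y_h=Y_h+\sum_{h'\prec h}(Y_hO_{h'}^\top)C_{h'}\tilde Q_{h'},\qquad C_h=\tilde V_h\Gamma_0\tilde K_h^\top,\qquad F_{\beta\beta}=\sum_ho_{h\beta}^\top C_h\tilde Q_h\mathsf x_\beta.$$

Distinct heads own distinct modes, so $Y_hO_{h'}^\top=O(|\Delta|)$.

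Fix $\beta\notin A$ and let $\partial=\partial/\partial\lambda_\beta$. The mode-$\beta$ columns of all weights are $O(|\Delta|)$. By induction over layers, those of $\tilde Y_h-Y_h$ are $O(|\Delta|^2)$, and

$$\partial\tilde Y_h=O(|\Delta|^3),\qquad\partial C_h=V_h(\partial\Gamma_0)K_h^\top+O(|\Delta|^3)=O(|\Delta|^2),\qquad\partial\tilde Q_h\mathsf x_\beta=O(|\Delta|^4).$$

Hence

$$\partial F_{\beta\beta}=s_\beta\sum_ho_{h\beta}^\top V_{h\beta}(\partial\Omega_\beta)K_{h\beta}^\top q_{h\beta}+O(|\Delta|^5).$$

Finally, $\mathbb E[\lambda_\beta F_{\beta\beta}]=\mathbb E\,\partial F_{\beta\beta}$ and $\mathbb E\,\partial\Omega_\beta=I$. ∎

Let $\mathsf P$ be the orthogonal projection onto $(\operatorname{ran}J)^\perp$.

**Lemma A2.** *Free vectors lie in $\ker J$. For $\alpha\in A_h$ and $\beta\notin A$, the coordinates $e_\alpha\cdot o_{h\beta}$ and $f_\alpha\cdot q_{h\beta}$ of any $\Delta$ are $O(\|J\Delta\|)$. For $u\in\ker J$ and $\eta=\pi u$,*

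$$\tfrac12\|\mathsf PB(u)\|^2-\Psi_4(u)=\Phi(\eta)+\tfrac12\|\mathsf PB(u-\eta)\|^2.$$

*Proof.* Split a perturbation as $u^\perp+u^\parallel$, with $u^\perp$ free and $u^\parallel$ orthogonal to all free vectors. Then $O^\top V=O^{\parallel\top}V^\parallel+O^{\perp\top}V^\perp$, and likewise for $K^\top Q$. Therefore $Ju^\perp=0$ and $B(u)=B(u^\perp)+B(u^\parallel)$. Moreover, $B(u^\perp)$ is given by (A3) with $\delta W^P=O^{\perp\top}V^\perp$ and $\delta W^Q=K^{\perp\top}Q^\perp$.

*The range of $J$.* Call an entry $(\beta,\alpha)$ *internal* if one head owns both modes, and *external* otherwise. Let $\mathcal R$ be spanned by the following monomials, each placed in an external entry $(\beta,\alpha)$:

- $\lambda_\alpha$, if $\alpha\in A$;
- $\lambda_\beta$, if $\beta\in A$;
- $\lambda_\alpha\lambda_\beta$, if $\alpha\prec\beta$.

By (A3), the external part of $J\Delta$ ranges over $\mathcal R$ and depends only on columns of $O_h,Q_h$ outside the modes $A_h$. The internal part depends only on columns inside $A_h$. So $\operatorname{ran}J=\mathcal R\oplus\mathcal R'$, with $\mathcal R'$ supported on internal entries.

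*The free part.* The internal entries of $B(u^\perp)$ involve only the rows $\mathsf y_\beta^\top\delta W_h^P$ and the columns $\delta W_h^Q\mathsf x_\beta$ with $\beta\in A_h$. These can be produced at first order by moving $V_h$ along $e_\beta$ and $K_h$ along $f_\beta$. So the internal part lies in $\mathcal R'$.

For the external entries, use

$$V_h^\perp\Gamma_0W_h^Q\mathsf x_\alpha=\sqrt{s_\alpha}\,\big(\mu_\alpha g_\alpha+\lambda_\alpha V^\perp_{h\alpha}n_\alpha\big)$$

and its analogue for $K$. Substituting in (A3) and projecting off $\mathcal R$ gives $\mathsf PB(u^\perp)=G(\eta)$.

*The other part.* At $\theta^*+u^\parallel$, write (A2) in the bases $e_\alpha,f_\alpha$. Every term of an external entry contains a *link*, meaning one of

$$e_\alpha\cdot o_{h\beta},\quad f_\alpha\cdot q_{h\beta}\quad(\alpha\in A_h,\ \beta\notin A_h),\qquad f_\beta^\top Q_{h'}O_h^\top e_\alpha\quad(\alpha\in A_h,\ \beta\in A_{h'},\ h\prec h').$$

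Links vanish at $\theta^*$. Their coefficients there are nonzero multiples of the distinct monomials spanning $\mathcal R$. So $\|J\Delta\|$ bounds the first-order part of every link, which proves the second claim.

If $u\in\ker J$, all links are of second order. The external part of $B(u^\parallel)$ then lies in $\mathcal R$. Hence $\mathsf PB(u^\parallel)=\mathsf PB(u-\eta)$ is internal, and is orthogonal to $G(\eta)$. Also, $o_{h\beta}$ and $q_{h\beta}$ are free for $\beta\notin A$, so $\Psi_4(u)=\Psi_4(\eta)$. ∎

### A.3 The Race Is Well Defined

Let $\omega$ be an aligned circuit with $\rho=1$. The second-order term of $\phi$ at $\omega$ is

$$\sum_{i<j}a_ia_j+\delta o^\top(I-ee^\top)\delta V n+\delta q^\top(I-ff^\top)\delta K n+(e^\top\delta Vn^\perp)(f^\top\delta Kn^\perp),\tag{A5}$$

where $(a_1,\dots,a_4)=(e\cdot\delta o,\ e^\top\delta Vn,\ f^\top\delta Kn,\ f\cdot\delta q)$.

Suppose a perturbation in $\mathcal X$ is normal to the cone of aligned circuits. Then $\sum a_i=0$, and the two factors in each of the other three pairings are opposite. So (A5) is nonpositive.

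**Lemma A3.** *For almost every $\eta_0\in\mathcal X$, either the flow of $\Phi$ exists forever, or it blows up and $\eta/|\eta|$ tends to an aligned circuit of one unit. The set of $\eta_0$ with this second behavior is open. On it, the limits in step 2 exist and depend continuously on $\eta_0$, and $\rho^2\sim1/(2s_\alpha^2(T-\tau))$ at the blow-up time $T$.*

*If $\eta_0$ has a density, then $\hat n$ is almost surely unique. Given the winner and $(e,f,n)$, the new state again has a density.*

*Proof.* **The direction.** By homogeneity, $\frac d{d\tau}|\eta|^2=-8\Phi$. After a time change, $\nu=\eta/|\eta|$ follows the gradient flow of $\Phi$ on the sphere. Thus blow-up occurs if and only if $\Phi$ becomes negative.

In that case, (F1) and (F2) show that, outside a null set, $\nu$ converges to a second-order critical point on the sphere. There $\Phi(\nu)<0$ and $\nabla\Phi=4\Phi\nu$. Since $G$ is linear in the remnants, pairing this equation with them gives

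$$\|G\|^2=4\Phi\sum_\alpha(|g_\alpha|^2+|g'_\alpha|^2).$$

So the remnants and $G$ vanish. Each unit of an unowned mode then satisfies $s_\beta^2\nabla\phi(\xi)=c\,\xi$ with $c=-4\Phi>0$, and all other coordinates vanish.

Pairing with each of the four blocks shows that they have equal norms. The equations $cV=s_\beta^2\,o(K^\top q)^\top$ and $cK=s_\beta^2\,q(V^\top o)^\top$ then make every nonzero unit an aligned circuit. If two were nonzero, $\Phi$ would be strictly concave in $\rho_1^2$ at fixed $\rho_1^2+\rho_2^2$. So exactly one is nonzero.

**The limits.** Put $\kappa=s_\alpha^2$. Write $\eta=\omega/\sigma+\zeta$, where $\omega$ is an aligned circuit with $\rho=1$ and $\zeta$ is normal to the cone. We have $-\nabla\Phi(\omega)=\kappa\omega$, so $\nabla^2\Phi(\omega)$ preserves the tangent and normal spaces. In the time variable $\int\sigma^{-2}d\tau$, the flow becomes

$$\sigma'=-\kappa\sigma+O(\sigma^3),\qquad\omega'=O(\sigma^2),\qquad\zeta'=-\nabla^2\Phi(\omega)\zeta+O(\sigma).$$

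This vector field is smooth across $\sigma=0$.

By (A5) and $G(\omega)=0$, the Hessian is positive semidefinite on the normal space. Its kernel there has constant dimension. Indeed, orthogonal maps of the free head spaces and of the plane containing $n$ preserve $\Phi$, and they act transitively on the $\omega$. So (F3) applies to

$$\mathcal M=\{\sigma=0,\ \nabla^2\Phi(\omega)\zeta=0\}.$$

The limit map is the identity on $\mathcal M$, hence a submersion near it.

Along our trajectory $\sigma|\zeta|\to0$. Rescaling $\eta$ at a late time therefore makes both $\sigma$ and $\zeta$ small. By homogeneity, this proves convergence and openness, and shows that $\eta_0\mapsto(\omega_\infty,\zeta_\infty)$ is a submersion. Also $T-\tau\sim\sigma^2/2\kappa$.

**Densities.** Submersions preserve absolute continuity. So $n$ is almost surely not diagonal, and $\zeta_\infty$ has a conditional density on the kernel.

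Step 4 projects $\zeta_\infty$ orthogonally onto a subspace and identifies that subspace with the new $\mathcal X$. The subspace is normal to the cone, and both (A5) and $DG(\omega)$ vanish on it. It therefore lies in the kernel, and the projection has a density. ∎

By induction over at most $d$ jumps, the race is almost surely well defined.

### A.4 Plateaus

Say that the flow *reaches* $(\theta^*,\eta_0)$ at times $t_\varepsilon$ if

$$\theta_\varepsilon(t_\varepsilon)=\theta^*+O(\varepsilon),\qquad\varepsilon^{-1}\pi\theta_\varepsilon(t_\varepsilon)\to\eta_0.$$

Let $\eta(\tau)$, for $0\le\tau<T$, be the flow of $\Phi$ from $\eta_0$.

**Lemma A4.** *Suppose the flow reaches $(\theta^*,\eta_0)$. For every $T'<T$, uniformly in $\tau\le T'$, the weights at time $t_\varepsilon+\tau/\varepsilon^2$ satisfy*

$$\varepsilon^{-1}\pi\theta_\varepsilon\to\eta(\tau),\qquad|\theta_\varepsilon-\theta^*-\pi\theta_\varepsilon|\le(C+o(1))\varepsilon,$$

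*with $C$ independent of $T'$.*

*Proof.* Let $\Delta=\theta_\varepsilon-\theta^*$. It suffices to argue along subsequences on which $\Delta(t_\varepsilon)/\varepsilon$ converges.

By (A4) and Lemma A1, $\dot\Delta=-J^*J\Delta+O(|\Delta|^2)$. After time $O(\log\frac1\varepsilon)$ we therefore have $\Delta=\varepsilon u+\varepsilon^2w$. Here $u\in\ker J$ has moved by $o(1)$, and $w\perp\ker J$ is bounded. Let $P_0$ be the projection onto $\ker J$. In slow time,

$$u'=-P_0\big[DB(u)^*(Jw+B(u))-\nabla\Psi_4(u)\big]+O(\varepsilon),\qquad\varepsilon^2w'=-J^*(Jw+B(u))+O(\varepsilon).$$

The operator $J^*J$ is positive definite on $(\ker J)^\perp$. So, while $u$ is bounded, $w$ is bounded, and $Jw+B(u)=\mathsf PB(u)+O(\varepsilon)$ after slow time $o(1)$.

By Grönwall's inequality, $u$ converges to the gradient flow of $\frac12\|\mathsf PB\|^2-\Psi_4$ on $\ker J$. By Lemma A2, $\pi u$ follows the flow of $\Phi$. The remainder $u-\pi u$ follows the gradient flow of a nonnegative homogeneous quartic, so its norm does not increase. ∎

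### A.5 Drops, and Proof of Theorem 1

**Lemma A5.** *Suppose the flow reaches $(\theta^*,\eta_0)$ at times $t_\varepsilon$, and the race jumps after time $T$ to $(\theta^+,\eta^+)$. Then, up to head rotations tending to the identity, the flow reaches $(\theta^+,\eta^+)$ at times $t_\varepsilon^+$ with $\varepsilon^2(t_\varepsilon^+-t_\varepsilon)\to T$.*

*Proof.* Let $(h,\alpha)$ be the winner, and put $s=s_\alpha$ and $\kappa=s^2$. We drop the indices on its unit.

**Step 1: an invariant manifold.** Let $\mathcal C$ be the set of configurations obtained by adding to $\theta^*$ any circuit at $(h,\alpha)$, aligned or not. By (A3), $\nabla\mathcal L$ on $\mathcal C$ equals the gradient of

$$\tfrac s2\,\mathbb E(s\,o^\top V\Omega_\alpha K^\top q-\lambda_\alpha)^2.$$

Its columns point along $e$ and $f$, and its four radial components are equal. So $\mathcal C$ is invariant, and $e,f$ are constant along the flow on it.

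Let $\vartheta,\vartheta'$ be the angles of $n,n'$. Put $\vartheta_\pm=\vartheta\pm\vartheta'$, $x=\sin\vartheta_+$, $y=\sin\vartheta_-$ and $a=s\rho^4$. On $\mathcal C$ we have $\mathcal L=\text{const}+\frac s2\mathcal E$, where

$$\mathcal E=(a\cos\vartheta_--1)^2+a^2\big[x^2+\tfrac12(x-y)^2\big].$$

At fixed $e,f$, the metric is $4\,d\rho^2+\frac12\rho^2(d\vartheta_+^2+d\vartheta_-^2)$. The angular derivatives are

$$\partial_{\vartheta_+}\mathcal E=a^2\cos\vartheta_+\,(3x-y),\qquad\partial_{\vartheta_-}\mathcal E=2ay-a^2\cos\vartheta_-\,(x+y).$$

Start with $\mathcal E<1$ and $|x|<1$. Since $\mathcal E$ decreases, $a$ and $\cos\vartheta_-$ stay in compact subsets of $(0,\infty)$. Also, $|x|$ decreases whenever it exceeds $1/3$.

At a critical point in this region, $y=3x$, and so $x=0$ or $a\cos\vartheta_-=3/2$. But $\partial_a\mathcal E=0$ gives $0\le\mathcal E=1-a\cos\vartheta_-$. Hence $x=y=0$ and $a=1$, which is a nondegenerate minimum.

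The circuit therefore becomes exact at an exponential rate, uniformly over compact sets of such starting points. The angle $\vartheta_+$ tends to the nearest multiple of $\pi$.

**Step 2: estimates near $\mathcal C$.** Write $\theta=\bar\theta+\zeta$, where $\bar\theta=\theta^*+\rho\omega$ is the nearest point of $\mathcal C$. Assume that $\rho$ is bounded and $|\zeta|/\rho$ is small. Put

$$D=F(\theta)-F(\bar\theta),\qquad\chi=\|D\|+\rho|\zeta|,\qquad\psi(\cdot)=\langle F(\bar\theta)-\Lambda,\,F(\cdot)\rangle .$$

The function $\psi$ equals $-\Psi$ plus a polynomial with coefficients $O(\rho^4)$. Lemma A1 gives

$$\nabla\mathcal L(\theta)=\nabla\mathcal L(\bar\theta)+DF(\theta)^*D+\nabla^2\psi(\bar\theta)\zeta+O(\rho|\zeta|^2),\tag{A6}$$

with $\nabla^2\psi(\bar\theta)=-\kappa\rho^2\nabla^2\phi(\omega)+O(\rho^3)$.

Pair (A6) with $\zeta$. The first term vanishes by Step 1. The second is at least $\frac34\|D\|^2-C|\zeta|^4$, because $DF(\theta)\zeta=D+O(|\zeta|^2)$.

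For the third term, the only positive contributions to (A5) involve the components of $o$ and $q$ along the old directions of head $h$. By Lemma A2, these components are $O(\|J\zeta\|)=O(\chi)$. Allowing for $n\ne n'$ by Lipschitz continuity gives

$$\nabla^2\phi(\omega)[\zeta,\zeta]\le C\chi|\zeta|+C|\vartheta_-||\zeta|^2.$$

Since $\dot{\bar\theta}\perp\zeta$, Young's inequality yields

$$\tfrac d{dt}|\zeta|^2\le-\|D\|^2+C\big(\rho^3+\rho^2|\vartheta_-|+\rho|\zeta|\big)|\zeta|^2.\tag{A7}$$

Next project (A6) onto the tangent space. Tangent vectors lie in $\ker J$, so $DF(\theta)$ is $O(\rho)$ on them. The tangential part of $\dot\zeta$ is $O(|\dot{\bar\theta}||\zeta|/\rho)$, and $\nabla\mathcal L(\bar\theta)=O(\rho^3)$. Hence $\dot{\bar\theta}=-\nabla\mathcal L(\bar\theta)+O(\rho\chi)$. In coordinates,

$$\begin{aligned}
\dot\rho/\rho&=\kappa\rho^2\cos\vartheta_-+O(\rho^6+\chi),&\dot\vartheta_+&=O(\rho^6+\chi),\\
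\dot\vartheta_-&=-2\kappa\rho^2\sin\vartheta_-+O(\rho^6+\chi),&|\dot e|+|\dot f|&=O(\chi).
\end{aligned}\tag{A8}$$

**Step 3: growth to a fixed size.** Take $M$ large, and choose $T'<T$ at which the winner of the race has amplitude $M$. By Lemmas A3 and A4, at the corresponding training time

$$\rho\asymp M\varepsilon,\qquad|\zeta|\le C_0\varepsilon,\qquad\vartheta_-=O(1/M).$$

The constant $C_0$, like all constants below, is independent of $M$.

Fix small constants $\delta,c>0$. Run the flow until $\rho=\delta$, for as long as

$$|\zeta|\le2C_0\varepsilon,\qquad|\vartheta_-|\le\tfrac12,\qquad\textstyle\int\chi\,dt\le c.$$

By (A8), $\rho$ is comparable to an increasing function $\tilde\rho$ with $\dot{\tilde\rho}\asymp\tilde\rho^3$. Therefore

$$\int dt\le\frac C{(M\varepsilon)^2},\qquad\int\rho\,dt\le\frac C{M\varepsilon},\qquad\int\rho^3dt\le C\delta.\tag{A9}$$

Again by (A8), each of $|\vartheta_-|$, $\int\rho^2|\vartheta_-|\,dt$ and the change in $\vartheta_+$ is $O(\delta^4+c+1/M)$. So the Grönwall exponent in (A7) is small. This gives $|\zeta|<2C_0\varepsilon$ and $\int\|D\|^2dt\le C\varepsilon^2$. By Cauchy–Schwarz and (A9),

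$$\textstyle\int\chi\,dt\le C/M.$$

All three conditions thus hold strictly, and $\rho$ reaches $\delta$.

**Step 4: arrival.** For small $\delta,c$ and large $M$, the point $\bar\theta$ now lies in a fixed compact set of starting points covered by Step 1. Let $\hat\theta(t)$ be the trajectory on $\mathcal C$ from $\bar\theta$. It converges exponentially to an exact configuration $\theta_\varepsilon^+$ whose new axis is $\hat n$.

By (A4) and Lemma A1, $\nabla^2\mathcal L(\theta_\varepsilon^+)\succeq0$. Hence

$$\tfrac d{dt}|\theta-\hat\theta|\le C\big(e^{-t/C}+|\theta-\hat\theta|\big)|\theta-\hat\theta|.$$

So $|\theta-\hat\theta|=O(\varepsilon)$ for any time of order $\log\frac1\varepsilon$. After such a time, $\theta=\theta^+_\varepsilon+O(\varepsilon)$. During this step, $\int\chi\,dt=o(1)$.

**Step 5: the small weights.** Let $\Pi$ project a head's output–value space off all its directions in $\bar\theta$, including $e$. The query–key side is treated identically.

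Apply $\Pi$ to (A6). The first term vanishes. The second is $O(|\zeta|\|D\|)$, since vectors that are free for $\bar\theta$ lie in $\ker DF(\bar\theta)$.

For the third, note that the gradients of $\psi$ in $O_{h'}$ and $V_{h'}$ are $V_{h'}\mathcal G_{h'}^\top$ and $O_{h'}\mathcal G_{h'}$, where $\mathcal G_{h'}=\partial\psi/\partial W_{h'}^P$. Their projections linearize with $\mathcal G_{h'}$ evaluated at $\bar\theta$. By (A3), this matrix vanishes except in head $h$, row $\mathsf y_\alpha$ and the two mode-$\alpha$ columns, where it is $O(\rho^2)$.

Let $v$ be a column outside the winning unit that is zero in $\theta^*$. Then $|v|\le|\zeta|$, and (A8) gives

$$\tfrac d{dt}\Pi v=O(\varepsilon\chi).$$

For the new remnant $g=\Pi Vn^\perp$, the same computation gives

$$\dot g=O(\varepsilon\chi)+O\big(\rho^2(|\Pi o|+|\Pi Vn|)\big).$$

Normality of $\zeta$ gives $\Pi o+\Pi Vn=0$. The matrix $O_hO_h^\top-V_hV_h^\top$ is conserved by gradient flow, so it is $O(\varepsilon^2)$. Multiplying it by $\Pi$ on the left and $e$ on the right gives $\rho(\Pi o-\Pi Vn)=O(\varepsilon^2)$. Hence $\dot g=O(\varepsilon\chi+\varepsilon^2\rho)$.

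By (A9), all these coordinates change by $\varepsilon\,(O(1/M)+o(1))$ over Steps 3 and 4. The directions $e,f$ change by $O(1/M)+o(1)$. By Lemmas A3 and A4, their rescaled starting values converge to those used in the jump, as $\varepsilon\to0$ and then $M\to\infty$.

Let $M\to\infty$ sufficiently slowly with $\varepsilon$. Steps 3 and 4 then take time $o(\varepsilon^{-2})$, and a head rotation tending to the identity sends $\theta_\varepsilon^+$ to $\theta^+$. ∎

The flow reaches $(0,\theta_0)$ at time zero. Alternating Lemmas A4 and A5 proves Theorem 1. ∎

### A.6 Proof of Theorem 2

Suppose there is no further jump. Then $\Phi\ge0$ along the flow, so $|\eta|$ does not increase. By (F1), $\eta$ converges to a critical point $\eta_\infty$, and homogeneity gives $\Phi(\eta_\infty)=0$.

Fix a head owning $k$ modes, and an unowned mode. Let $Z$ and $Z'$ be the orthogonal complements of the head's remnants $g_\alpha$ and $g_\alpha'$ at $\eta_\infty$, inside its two free spaces. Each has dimension at least $r-2k$.

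Perturb the unit by $(z,\delta V,\delta K,z')$, with $z\in Z$, $z'\in Z'$ and $\delta V,\delta K$ free. This leaves $G$ unchanged. On this affine space, $\Phi$ is affine in each of the four blocks, and is therefore harmonic.

**Part (c).** If $k<r/2$, this harmonic function is not constant. It takes negative values arbitrarily near $\eta_\infty$, and the flow blows up from those points.

**Part (a).** By (F2) and Lemma A3, we may assume $\nabla^2\Phi(\eta_\infty)\succeq0$. The Hessian of the harmonic function is then positive semidefinite and traceless, so it is zero. Its blocks show that one of the following holds:

1. $o\ne0$, $q=0$ and $K^\top Z'=0$;
2. $q\ne0$, $o=0$ and $V^\top Z=0$;
3. $o=q=0$, and $V^\top Z\perp K^\top Z'$ in $\mathbb R^2$.

*Suppose $LH\ge d$.* Some head owns nothing, so $Z=Z'=\mathbb R^r$. Its unit conserves

$$I_1=oo^\top-VV^\top,\qquad I_2=qq^\top-KK^\top,\qquad I_3=V^\top V-K^\top K.$$

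The three cases force $I_2=0$, $I_1=0$ and $\|I_3\|_F^2=\|I_1\|_F^2+\|I_2\|_F^2$, respectively. Each is a nontrivial polynomial condition on the starting state, so each has probability zero.

*Suppose $r\ge2d$.* Let $u=d-|A|\ge1$ and take any head. The output–value columns that occur in $\Phi$ are among the following:

- its $k$ remnants;
- the $2(|A|-k)$ columns of $O_h$ for modes owned elsewhere;
- the $3u$ columns $o_{h\beta},V_{h\beta}$ with $\beta\notin A$.

The sum of $\pm vv^\top$ over these columns, with plus for $O$ and minus for $V$, is conserved. Since the state has a density, this matrix almost surely has rank

$$\min\{r-k,\ k+2(|A|-k)+3u\}\ \ge\ k+2(|A|-k)+2u.$$

So at $\eta_\infty$ the unowned units span at least $2u$ dimensions modulo the remnants. The same holds on the query–key side, for a total of at least $4u$. But in each of cases 1–3, a unit contributes at most three dimensions to the two sides together. This is a contradiction.

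Thus all modes are learned. The final configuration is a zero of $\mathcal L$, so Theorem 1 and (F1) give convergence to zero loss.

**Part (b).** Let $k=\lceil r/2\rceil$, and assign $k$ distinct modes to each head. Let $b_1,\dots,b_r$ be the standard basis. Since $r-k\le k$, we can choose $g_1,\dots,g_k$ whose span is that of $b_{k+1},\dots,b_r$. With $n=(1,0)$, initialize the $i$-th assigned unit of each head as

$$\big(\rho b_i,\ \ \rho b_in^\top+g_in^{\perp\top},\ \ \rho b_in^\top+g_in^{\perp\top},\ \ \rho b_i\big),$$

and set all other weights to zero.

Then $G=0$ throughout, the $g_i$ are constant, and each amplitude solves $\dot\rho=s_\beta^2\rho^3$. Choose the amplitudes so that the blow-up times are distinct. After $LHk$ jumps, the state $\eta^\dagger$ consists only of remnants, and these span every free space.

Near $\eta^\dagger$ we therefore have

$$\|G\|^2\ge c\sum_h\sum_{\beta\notin A}(|o_{h\beta}|^2+|q_{h\beta}|^2).$$

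Also $|\phi|\le\|V\|\|K\||o||q|$, with $V$ and $K$ small. So $\eta^\dagger$ is a local minimum of $\Phi$, and it is stable by (F1). The jumps are continuous by Lemma A3 and equivariance under head rotations. Hence the race stops in the same way from a neighborhood of this initialization.

It remains to show that $\theta^\dagger=\theta^*+\eta^\dagger$ is a local minimum of $\mathcal L$. It has the same merged matrices as $\theta^*$. Fix $\beta\notin A$, and collect the vectors $o_{h\beta}$ into $o$ and the $q_{h\beta}$ into $q$.

By (A2), row $\beta$ of $F$ is the image of $o$ under a linear map that depends continuously on $\theta$. At $\theta^\dagger$, its entries are

$$\lambda_\alpha\,e_\alpha\cdot o_{h\beta}/\rho_\alpha+\sqrt{s_\alpha}\,\mu_\alpha\,g_\alpha\cdot o_{h\beta}\qquad(\alpha\in A_h),$$

so the map is injective. The same holds for column $\beta$ and $q$. Hence $\|F-F^*\|^2\ge c(|o|^2+|q|^2)$ near $\theta^\dagger$.

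Also by (A2), $F_{\beta\beta}=o^\top\mathcal N(\theta)q$, where $\mathcal N(\theta^\dagger)$ does not depend on $\lambda_\beta$. So $|\mathbb E\lambda_\beta F_{\beta\beta}|\le C|\theta-\theta^\dagger||o||q|$. Now (A4) gives $\mathcal L\ge\mathcal L(\theta^\dagger)$ nearby. ∎

### A.7 Proofs of Theorems 3 and 4

**Theorem 3(a).** Put one direct aligned circuit for each mode in its own head, with amplitudes that give the desired order of blow-up. By Lemma A3, this order persists on an open set.

**Theorem 3(b).** Put $\kappa=s_\beta^2$ and $m=LH$. While $\beta$ is unowned, the entries of $G$ that contain $\xi=\xi_{h\beta}$ are linear and homogeneous in it. They can only reduce its norm, and so can the jumps. Thus

$$\tfrac d{d\tau}|\xi|^2\le8\kappa\phi\le\tfrac\kappa2|\xi|^4.$$

Since $\max_h|\xi_{h\beta}(0)|^2/\log m\to2$ in probability, we get $\kappa\,\tau(\beta)\log m\ge1-o(1)$.

For the upper bound, fix $\gamma\in(0,1)$ and an aligned circuit of squared norm $2\gamma\log m$. A Gaussian unit lies within distance 1 of it with probability $m^{-\gamma+o(1)}$. So, with probability tending to one, at least $d$ heads satisfy

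$$\phi(\xi_{h\beta}(0))\ge(1-o(1))\big(\tfrac\gamma2\log m\big)^2.$$

One of these heads owns nothing until $\beta$ is learned. In that head, $\dot\phi=\kappa|\nabla\phi|^2$.

For $\phi>0$, the four block gradients have norms at least $\phi/|o|$, $|o||K^\top q|$, $|q||V^\top o|$ and $\phi/|q|$. Their product is at least $\phi^3$, so $\dot\phi\ge4\kappa\phi^{3/2}$. Blow-up occurs by time $1/(2\kappa\sqrt{\phi(0)})$. Hence $\kappa\,\tau(\beta)\log m\le1/\gamma+o(1)$. Let $\gamma\uparrow1$.

**Theorem 3(c).** Multiply $V_{h\beta}$ and $K_{h\beta}$ on the right by a quarter turn, in every head. This preserves the Gaussian law and commutes with the race while $\beta$ is unowned. It leaves all earlier winners and types unchanged, and swaps the type with which $\beta$ is learned. Each type is therefore fair, given the earlier ones. ∎

**Theorem 4.** After the head rotation of Theorem 1, write

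$$W_h^P=O_h^{\parallel\top}V_h^\parallel+O_h^{\perp\top}V_h^\perp.$$

The first term has rank $k$. It is within $O(\varepsilon)$ of $W_h^P(\theta^{(j)})$, whose nonzero singular values are $\rho_\alpha^2=s_\alpha^{-1/2}$. The second term is $O(\varepsilon^2)$.

To leading order, the remaining singular values and vectors are those of the second term, compressed to the complements of the singular spaces of the first. By Theorem 1, this compression is $\varepsilon^2W_h^P(\eta(\tau))+o(\varepsilon^2)$.

Near $\tau_*$, Lemma A3 shows that $\eta$ is an aligned circuit plus a bounded remainder. In the winning head,

$$W_h^P(\eta)=(O_h^\top e)(V_h^\top e)^\top+O(1),\qquad O_h^\top e=\rho\,\mathsf y_\alpha+O(1),\qquad|V_h^\top e|=\rho+O(1).$$

All other heads are bounded. Since $\rho^2\sim1/(2s_\alpha^2(\tau_*-\tau))$, the claims follow. The argument for $W_h^Q$ is identical. ∎
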